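# Activation Functions That a Polynomial Can Replace in Deep, Narrow Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deep, narrow networks can be universal even when the activation function is a polynomial. Hwang and Kang proved this for zero-padded convolutional networks by showing that each non-affine polynomial can stand in for one specially constructed non-polynomial activation, with no extra channel. We ask which activations can be replaced in this way. We give the exact answer for the quadratic, for every monotone polynomial, and for all non-affine polynomials at once. The main result describes all uniform limits of compositions of real quadratics. Such a limit must fold like a strip of paper, and its inverse branches must extend to conformal maps with disjoint images. In particular, every non-affine $C^3$ activation replaces ReLU and $\tanh$ at the same width, whereas the quadratic cannot replace leaky ReLU, softplus or $|x|$.

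## 1. Introduction

The *universal approximation property* (UAP) depends on the activation function differently in shallow and in deep networks. At bounded depth, a polynomial activation is never universal. At bounded width and unbounded depth, every non-affine polynomial is universal once the width is large enough (Kidger and Lyons, 2020).

In their study of fully convolutional neural networks (CNNs) with zero padding, Hwang and Kang (2022, Section 4.4) found a mechanism behind this. For each non-affine polynomial $p$, an infinite composition of rescaled copies of $p$ converges to a non-polynomial entire function $\tau$. Networks with activation $p$ can therefore imitate networks with activation $\tau$ **at the same width**.

However, this $\tau$ depends on $p$ and is in general not an activation that anyone uses. It is natural to ask which functions can take its place. The answer does not follow smoothness. ReLU works for every $p$, while the analytic function softplus fails for $p=x^2$. The deciding property is the behavior of the inverse of $\tau$ in the complex plane.

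The contributions of this study are the following:

- We characterize the continuous activations that $x^2$ replaces by three intrinsic conditions. Every non-monotone $C^3$ activation replaces all of them.
- We characterize the activations that every non-affine polynomial replaces. They are exactly those that $\tanh$ replaces, and they include ReLU.
- We show that a non-affine monotone polynomial replaces exactly the monotone activations.
- We deduce that multilayer perceptrons (MLPs) from $\mathbb R^n$ to $\mathbb R^m$ have the UAP at width $n+m$ for every non-affine $C^3$ activation. This improves the bound $n+m+1$ of Kidger and Lyons and of Hwang and Kang.

### 1.1 Organization

Section 2 reviews earlier work, and Section 3 fixes the notation. Section 4 proves the main theorems, with the technical lemmas deferred to the appendices. Section 5 applies the theorems to standard activations, and Section 6 concludes.

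## 2. Related Works

Hanin and Sellke (2017) proved that width $n+m$ suffices for ReLU MLPs. Kidger and Lyons (2020) obtained $n+m+1$ for a general class of non-polynomial activations and $n+m+2$ for polynomials. Hwang and Kang (2022) lowered the latter to $n+m+1$. Chu and Weinkove (2026) recently proved lower bounds for monotone activations.

Several studies imitate one activation by another. Zhang et al. (2024) imitate ReLU with a large family of activations at three times the width, and at the same width for ReLU-shaped ones such as softplus. Bournez et al. (2026) use two neurons per ReLU for general non-polynomial activations. At width one, leaky ReLU yields all monotone functions (Duan et al., 2022), and a specially designed activation yields all continuous functions (Cai, 2023). Closest to our setting, Shin et al. (2025) proved that every non-affine analytic activation imitates the step function at width one. These works do not determine the width-one closure of $x^2$ or of $\tanh$.

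Our tools come from geometric function theory. That limits of iterated quadratics have univalent inverse branches is familiar in renormalization theory, where it leads to the Epstein class (de Melo and van Strien, 1993). Loewner (1950, 1964) studied semigroups of interval maps that enlarge the Möbius group, and he linked their infinitesimal generators to univalent maps of the half-plane. Proposition 8 adapts his idea, with square-root steps as in the zipper algorithm (Marshall and Rohde, 2007). Comerford and Staniszewski (2025) obtained every normalized univalent function on a disc as a limit of compositions of *complex* quadratics. The folding operation below is the all-layers simple fold of Arkin et al. (2004).

The results just mentioned on univalent maps concern a single branch. To our knowledge, the description of all real limits is new. It allows infinitely many branches and shows that folding and disjointness are the only constraints between them.

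## 3. Notation and Definition

### 3.1 Notations

$I$ denotes a compact interval with nonempty interior, and all activations are continuous. We write $\mathbb H$ for the upper half-plane and $\mathbb S=\{s\in\mathbb C:|\operatorname{Im}s|<\pi\}$. For an open interval $J$, we set
$$\mathbb C_J=(\mathbb C\setminus\mathbb R)\cup J .$$
The logistic function $\theta(s)=1/(1+e^{-s})$ maps $\mathbb S$ conformally onto $\mathbb C_{(0,1)}$.

*Univalent* means holomorphic and injective. A domain is *symmetric* if it is invariant under complex conjugation, and a function is *real* if it commutes with conjugation. A real univalent function $g$ takes real values only at real points, so it maps $\mathbb C_J$ into $\mathbb C_{g(J)}$.

### 3.2 Definitions

- **Deep, Narrow CNN:** Fix a spatial shape, of any dimension, and a kernel size. A convolutional layer is a zero-padded linear convolution plus one scalar bias per output channel. $\Delta^\sigma_{c,c',w}$ is the set of maps $C_N\circ\sigma\circ\dots\circ\sigma\circ C_1$, $N\ge1$, with convolutional layers $C_i$, $c$ input channels, $c'$ output channels, and at most $w$ channels in each hidden layer. With a single pixel, these are the MLPs of width $w$.

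- **Replacement:** $\sigma$ *replaces* $\tau$ if
$$\overline{\Delta^\tau_{c,c',w}}\subset\overline{\Delta^\sigma_{c,c',w}}$$
for every spatial shape and kernel size, all $c$, and all $w\ge c'$. Closures are taken in the uniform norm on an arbitrary compact set of inputs.

- **Width-One Approximation:** $\mathcal N^\sigma$ is the set of maps $A_N\circ\sigma\circ\dots\circ\sigma\circ A_1$, $N\geq 1$, with affine $A_i:\mathbb R\to\mathbb R$. For $f$ defined on an interval, $f\prec\sigma$ means that $f$ is a uniform limit of elements of $\mathcal N^\sigma$ on each compact subinterval.

- **Passage and Branch:** Let $f\in C(I)$. An open interval $(\alpha,\beta)\subset I$ is a *passage* if $f$ stays strictly between $f(\alpha)$ and $f(\beta)$ on it. Its *height* is $|f(\beta)-f(\alpha)|$. An interval on which $f$ takes two different values contains a passage with these end values. A *branch* is a maximal open subinterval on which $f$ is strictly monotone. The branches are pairwise disjoint passages.

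- **Foldable Word:** A *step* is an ordered pair of distinct reals, and a *word* is a finite list of steps. The *reverse* $\overline\omega$ reverses both the list and each step. A *prefix* of $\omega$ is an initial segment, possibly empty, whose last step $(u,v)$ may be shortened to $(u,y)$ with $y$ between $u$ and $v$. An *unfolding* of $\omega$ is a concatenation $\overline{\omega'}\,\omega$, where $\omega'$ is a prefix of $\omega$. A word is *foldable* if it is empty or arises from one step by reversals and unfoldings. In a foldable word each step starts where the previous one ends, so we write it as $(v_0,\dots,v_n)$.

- **Word of a Function:** For $\epsilon>0$, the word $\omega_\epsilon(f)$ lists from left to right the steps $(f(\alpha),f(\beta))$ of the branches $(\alpha,\beta)$ of height greater than $\epsilon$. It is finite by uniform continuity.

## 4. Main Theorem

### 4.1 Problem Formulation

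By Lemma 4 below, a non-constant $C^1$ activation $\sigma$ replaces $\tau$ if and only if $\tau\prec\sigma$ on every compact interval. We therefore state the results for $f\in C(I)$. They involve three conditions.

**Condition 1.** $f$ is strictly monotone on each of its passages.

**Condition 2.** $\omega_\epsilon(f)$ is foldable for every $\epsilon>0$.

**Condition 3.** For each branch $B$, the inverse of $f|_B$ extends to a univalent function $g_B$ on $\mathbb C_{f(B)}$. The images of the functions $g_B$ are pairwise disjoint.

**Theorem 1 (The Quadratic Activation).** *For $f\in C(I)$, the following are equivalent:*

1. *$f\prec x^2$, that is, $f$ is a uniform limit of compositions of real polynomials of degree at most two.*
2. *$f\prec\sigma$ for every non-monotone $\sigma\in C^3(\mathbb R)$.*
3. *$f$ satisfies Conditions 1, 2 and 3.*

**Theorem 2 (All Polynomial Activations).** *For a non-constant $f\in C(I)$, let $J$ be the interior of $f(I)$. The following are equivalent:*

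1. *$f\prec p$ for every non-affine polynomial $p$.*
2. *$f\prec\sigma$ for every non-affine $\sigma\in C^3(\mathbb R)$.*
3. *$f\prec\tanh$.*
4. *$f$ is monotone, and some real univalent $g$ on $\mathbb C_J$ satisfies $g(J)\subset I$ and $f\circ g=\mathrm{id}$ on $J$.*

**Theorem 3 (Monotone Polynomial Activations).** *Let $p$ be a non-affine monotone polynomial and $f\in C(I)$. Then $f\prec p$ if and only if $f$ is monotone.*

### 4.2 Lemma

**Lemma 4.** *The following statements hold:*

1. *The relation $f\prec\sigma$ is preserved under composition and locally uniform limits. In particular, if $f\prec\tau$, and $\tau\prec\sigma$ on $\mathbb R$, then $f\prec\sigma$.*
2. *Suppose that $\sigma$ has a nonzero derivative at some point. Then $\sigma$ replaces $\tau$ if and only if $\tau\prec\sigma$ on $\mathbb R$.*

The proof is in Appendix A.1. The second statement needs an argument because a zero-padded convolution of a constant tensor is not constant, so a bias cannot simply be moved into the next layer. We use the first statement without further mention.

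### 4.3 Necessity of the Conditions

We verify the conditions for finite compositions and then show that they survive uniform limits.

**Lemma 5.** *Every $P\in\mathcal N^{x^2}$ satisfies Conditions 1, 2 and 3 on every $I$.*

**Proof.** Constants satisfy the conditions vacuously. For non-constant $P$, we prove by induction on the depth that Conditions 1 and 3 hold and that the word of *all* branches is foldable. This is clear for affine maps. Otherwise, write $P=\widetilde P\circ Q$ with $Q(x)=(ax+b)^2$, and consider $\widetilde P$ on $Q(I)$.

On a passage $(\alpha,\beta)$ of $P$, the map $Q$ omits the two distinct values $Q(\alpha)$ and $Q(\beta)$. Hence $(\alpha,\beta)$ is a passage of $Q$ and avoids the vertex of $Q$. Its image is a passage of $\widetilde P$, and Condition 1 follows.

A branch $B$ of $P$ thus lies on one side of the vertex, and $Q(B)$ lies in a branch $\widetilde B$ of $\widetilde P$. The function $g_{\widetilde B}$ maps $\mathbb C_{P(B)}$ into $\mathbb C_{(0,\infty)}$. There $Q$ has two univalent inverses $(\pm\sqrt z-b)/a$, whose images are disjoint half-planes. Composing $g_{\widetilde B}$ with the appropriate one gives $g_B$. Distinct branches of $P$ either lie on opposite sides of the vertex or are mapped into distinct branches of $\widetilde P$. In both cases the images are disjoint, which proves Condition 3.

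Up to reversal, the word of $P$ is the word of $\widetilde P$ or an unfolding of it. This completes the induction. Finally, deleting the steps of height at most $\epsilon$ commutes with reversal and takes prefixes to prefixes. It therefore preserves foldability, which gives Condition 2. ∎

**Lemma 6.** *Let $f_\nu\to f$ uniformly on $I$, where each $f_\nu$ satisfies Condition 1. Let $B=(\alpha,\beta)$ be a passage of $f$.*

1. *For large $\nu$, there are branches $B_\nu=(\alpha_\nu,\beta_\nu)$ of $f_\nu$ such that each compact subset of $B$ eventually lies in $B_\nu$.*
2. *Suppose that $f$ satisfies Condition 1 and $B$ is a branch. Then $f_\nu(\alpha_\nu)\to f(\alpha)$ and $f_\nu(\beta_\nu)\to f(\beta)$. Moreover, two distinct branches of $f$ give distinct branches of $f_\nu$ for large $\nu$.*

The proof is in Appendix A.2.

**Proposition 7.** *The functions satisfying Conditions 1, 2 and 3 form a closed subset of $C(I)$.*

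**Proof.** Let $f_\nu\to f$ uniformly, where each $f_\nu$ satisfies the conditions. Let $B$ be a passage of $f$, and take $B_\nu$ from Lemma 6.

The functions $g_{B_\nu}$ are eventually defined near each compact subset of $\mathbb C_{f(B)}$. They omit $\mathbb R\setminus I$ and are bounded at real points. By Montel's theorem, a subsequence converges locally uniformly to a holomorphic function $g$ on $\mathbb C_{f(B)}$. For $x\in B$,
$$g(f(x))=\lim_\nu g_{B_\nu}(f_\nu(x))=x .$$
Hence $f$ is injective on $B$, which is Condition 1. By Hurwitz's theorem, $g$ is univalent.

For two distinct branches $B$ and $B'$, pass to a common subsequence. By Hurwitz's theorem, a common value of $g_B$ and $g_{B'}$ would eventually be a common value of $g_{B_\nu}$ and $g_{B'_\nu}$. This is impossible because $B_\nu\ne B'_\nu$. Condition 3 follows.

For Condition 2, let $B_1,\dots,B_n$ be the branches of $f$ of height greater than $\epsilon$. Increasing $\epsilon$ slightly does not change this list, so we may assume that no branch has height exactly $\epsilon$.

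We claim that, for large $\nu$, the branches of $f_\nu$ of height greater than $\epsilon$ are exactly the $B_{i,\nu}$. These have the required height by Lemma 6. If there were others for infinitely many $\nu$, a subsequence of them would converge to an interval containing a passage of $f$ of height at least $\epsilon$. That passage lies in some $B_i$, so these branches would eventually meet $B_{i,\nu}$, a contradiction.

Thus $\omega_\epsilon(f)$ is a limit of foldable words of the same length $n$. A word that is such a limit is foldable, by induction on $n$. The case $n\le1$ is trivial. For $n\ge2$, pass to a subsequence and reverse if necessary, so that the words are $\overline{\omega'_\nu}\,\omega_\nu$. Here the $\omega_\nu$ are foldable of a fixed smaller length, and $\omega'_\nu$ is a prefix of $\omega_\nu$. Both properties pass to the limit. ∎

### 4.4 Sufficiency of the Conditions

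The construction has three parts. First, we realize a single conformal branch. Second, we realize a foldable word by widely separated logistic steps. Third, we glue the prescribed branches into one conformal map that sends each branch to its step.

**Proposition 8.** *Let $\sigma\in C^3(\mathbb R)$ be non-affine, and let $g$ be real and univalent on $\mathbb C_J$. Then $g^{-1}\prec\sigma$ on $g(J)$. In particular, every real Möbius map is $\prec\sigma$ on intervals that avoid its pole.*

**Sketch of Proof.** The full proof is in Appendix B.1. Small windows of $\sigma$ act as Euler steps for the vector fields $\pm x^2$ and $-x^3$. Their flows supply Euler steps for Loewner's equation, and the resulting slit maps are dense.

**Corollary 9.** *For every non-affine $\sigma\in C^3(\mathbb R)$, we have $\mathrm{ReLU}\prec\sigma$. The same holds for the nearest-point projection of $\mathbb R$ onto any interval $[a,b]$.*

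**Proof.** For $\delta>0$, let $g_\delta(z)=z+\delta\log z$ on $\mathbb C_{(0,\infty)}$. On the convex set $\mathbb H$ we have $\operatorname{Im}g_\delta'<0$, so $g_\delta$ is injective there. It is real, maps $\mathbb H$ into $\mathbb H$, and maps $(0,\infty)$ increasingly onto $\mathbb R$. Hence it is univalent, and $g_\delta^{-1}\prec\sigma$ on $\mathbb R$.

As $\delta\to0$, these increasing functions converge to ReLU pointwise, and therefore locally uniformly. The projection is $b-\mathrm{ReLU}(b-a-\mathrm{ReLU}(x-a))$. ∎

**Lemma 10.** *Let $\sigma\in C^3(\mathbb R)$ be non-monotone, let $(v_0,\dots,v_n)$ be foldable, and let $\epsilon,\Lambda>0$. There are numbers $L_1,\dots,L_n$ with $L_{i+1}-L_i\ge\Lambda$, and a function $F\prec\sigma$ on $(0,\infty)$, such that*
$$\Big|F(e^s)-v_0-\sum_{i=1}^n(v_i-v_{i-1})\,\theta(s-L_i)\Big|<\epsilon\qquad\text{for all }s\in\mathbb R .$$

The proof is in Appendix B.2.

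**Lemma 11.** *Let $G_1,\dots,G_n$ be real univalent functions on $\mathbb S$ that increase on $\mathbb R$, have disjoint images, and satisfy $G_1(0)<\dots<G_n(0)$. For all $M,\epsilon>0$, there is $\Lambda>0$ with the following property.*

*Whenever $L_{i+1}-L_i\ge\Lambda$ for all $i$, there are a symmetric domain $W\supset[G_1(-M),G_n(M)]$ and a real conformal bijection $\psi:W\to\mathbb S$, increasing on $W\cap\mathbb R$, such that*
$$\psi(G_i(0))=L_i,\qquad|\psi(G_i(s))-L_i-s|<\epsilon\quad\text{for }s\in[-M,M].$$

**Sketch of Proof.** The full proof is in Appendix B.3. We shrink the images slightly and join them by thin corridors along the real axis. The widths of the corridors are then tuned to produce the prescribed $L_i$.

**Proof of Theorem 1.** The implication (2)⇒(1) is trivial, and (1)⇒(3) follows from Lemma 5 and Proposition 7.

Assume (3), and let $\sigma\in C^3(\mathbb R)$ be non-monotone. Constants are in $\mathcal N^\sigma$, so we may assume $\max f-\min f=1$. Fix $0<\epsilon<1$, and let $B_1,\dots,B_n$ be the branches of height greater than $\epsilon$, from left to right.

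By Condition 1, every passage of height greater than $\epsilon$ lies in some $B_i$. Hence $n\ge1$, and $f$ oscillates by at most $\epsilon$ on each component of $I\setminus\bigcup_iB_i$. By Condition 2, $\omega_\epsilon(f)=(v_0,\dots,v_n)$ is foldable. Define
$$G_i(s)=g_{B_i}\big(v_{i-1}+(v_i-v_{i-1})\,\theta(s)\big),\qquad s\in\mathbb S .$$
Each $G_i$ maps $\mathbb R$ increasingly onto $B_i$. By Condition 3, these functions satisfy the hypotheses of Lemma 11.

Choose $M>1$ with $n\,\theta(1-M)<\epsilon$, and take $\Lambda\ge2M$ from Lemma 11. Next take $L_i$ and $F$ from Lemma 10, and then $\psi$ from Lemma 11. The map $\exp\circ\,\psi$ is a real conformal bijection onto $\mathbb C_{(0,\infty)}$, so Proposition 8 applies to it. Let $\Pi$ be the projection onto $[G_1(-M),G_n(M)]$. Using Corollary 9, we obtain
$$F\circ\exp\circ\,\psi\circ\Pi\prec\sigma .$$

It remains to compare this function with $f$. Put $\rho(s)=v_0+\sum_i(v_i-v_{i-1})\theta(s-L_i)$. If $|s-L_i|\ge M-1$, then $\theta(s-L_i)$ is within $\epsilon/n$ of $0$ or $1$, according to the sign of $s-L_i$. There are three cases.

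- Let $x=G_i(s)$ with $|s|\le M$. Then $f(x)=v_{i-1}+(v_i-v_{i-1})\theta(s)$. Also, $\psi(x)$ is within $\epsilon$ of $L_i+s$ and at distance at least $M-1$ from every other $L_j$. Hence $|\rho(\psi(x))-f(x)|\le2\epsilon$.
- Let $x\in[G_i(M),G_{i+1}(-M)]$. Then $\psi(x)\in[L_i+M-1,\,L_{i+1}-M+1]$. Both $\rho(\psi(x))$ and $f(x)$ are within $\epsilon$ of $v_i$.
- For the remaining $x\in I$, we have $|f(x)-f(\Pi(x))|\le2\epsilon$, and the first case applies to $\Pi(x)$.

Therefore $\|F\circ\exp\circ\,\psi\circ\Pi-f\|_{\infty,I}\le5\epsilon$, and $f\prec\sigma$. ∎

**Proof of Theorem 2.** Assume (4). Then $f=g^{-1}$ on the open interval $g(J)$, and $f$ is constant on each side of it. Thus $f$ is a uniform limit of maps $g^{-1}\circ\Pi$, where $\Pi$ projects onto a compact subinterval of $g(J)$. Proposition 8 and Corollary 9 give (2), which implies (1) and (3).

Under (1), we have $f\prec x^3$ and $f\prec x^2$. Under (3), we have $f\prec\tanh\prec x^2$, by Proposition 8 with $g(z)=\frac12\log\frac{1+z}{1-z}$. In either case, $f$ is monotone and $f\prec x^2$. The set $f^{-1}(J)$ is then a passage. By Theorem 1 it is a branch, and Condition 3 gives (4). ∎

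**Proof of Theorem 3.** Limits of monotone functions are monotone, which gives necessity. For sufficiency, note that $p$ has odd degree $m\ge3$, and that $p(\lambda x)/\lambda^m$ tends to a nonzero multiple of $x^m$ as $\lambda\to\infty$. Hence $x^N\prec p$ for every power $N$ of $m$.

By monotonicity and uniform continuity, it suffices to map any $x_0<\dots<x_n$ to any $y_0<\dots<y_n$ by an increasing function $\prec p$. Apply Lemma 11 to $G_i(s)=x_i+\delta\tanh(s/4)$, whose images are disjoint discs for small $\delta$. Together with Proposition 8, it gives a number $R\geq 1$ such that $(x_i)$ can be mapped in this way to every positive sequence $(z_i)$ with $z_i/z_{i-1}\ge R$.

It remains to turn $(y_i)$ into such a sequence by translations and real $N$-th roots, since the inverses of these maps are $\prec p$. Let $(z_i)$ denote the current sequence and $\delta_i=z_i-z_{i-1}$.

For $i=2,\dots,n$ in turn, apply $x\mapsto(x-z_i)^{1/N}$. This map is convex to the left of $z_i$, so it does not decrease $\delta_j/\delta_{j-1}$ for $j<i$. As $N\to\infty$, the new gaps satisfy $\delta_i\to1$ and $\delta_{i-1}\to0$. We can thus arrange $\delta_i\ge2R\,\delta_{i-1}$ for all $i\ge2$. Finally, translate so that $z_0=\delta_1/(2R)$. Then $\delta_i\le z_i\le2\delta_i$ for $i\ge1$, and $z_i/z_{i-1}\ge R$. ∎

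## 5. Replacement of Standard Activation Functions

Table 1 applies Theorems 1 and 2. We write $x_\pm=\max(\pm x,0)$ and take $a,b>0$.

| $\tau$ | Replaced by $x^2$ | Replaced by every non-affine polynomial | Inverse branches |
|---|---|---|---|
| ReLU, hard tanh | yes | yes | $z$ |
| $\exp$, $\tanh$, logistic | yes | yes | univalent logarithms |
| $x_+^a$ | iff $a\ge1$ | iff $a\ge1$ | $z^{1/a}$ |
| leaky ReLU, ELU, $x^3$ | no | no | not analytic at $0$ |
| softplus | no | no | derivative has a pole at $2\pi i$ |
| $\arctan$ | no | no | $\tan$ is periodic |
| $\sin$ | yes | no | images in disjoint vertical strips |
| $x_+^a+x_-^b$ | iff $\frac1a+\frac1b\le1$ | no | opposite sectors of half-angles $\pi/a$ and $\pi/b$ |

*Table 1: Replacement of standard activations.*

The last row shows the disjointness requirement at work. In particular, $x^2$ replaces $|x|^a$ exactly when $a\ge2$.

**Corollary 12.** *The activations $x^2,x^4,x^6,\dots$, $\sin x$ and $e^{-x^2}$ all replace one another. So do $\exp$, $\tanh$ and the logistic function.*

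**Proof.** Each function in the first list is smooth, non-monotone and $\prec x^2$. For the Gaussian, this follows by composition with $\exp$. Theorem 1 then applies. The second list follows from Theorem 2. ∎

**Corollary 13.** *Let $\sigma\in C^3(\mathbb R)$ be non-affine, for instance a polynomial of degree at least two. If zero-padded ReLU CNNs have the UAP with $w\ge c'$ channels, then so do those with activation $\sigma$. In particular, $\sigma$-MLPs of width $n+m$ are dense in $C(K,\mathbb R^m)$ for every compact $K\subset\mathbb R^n$.*

**Proof.** By Corollary 9 and Lemma 4, $\sigma$ replaces ReLU. ReLU MLPs of width $n+m$ are dense in $C([0,1]^n,\mathbb R^m)$ (Hanin and Sellke, 2017, Theorem 1). A general $K$ reduces to a cube by continuous extension and rescaling. ∎

**Remark 14.** For monotone activations, Chu and Weinkove (2026) prove that width $n+m$ is necessary when $n\in\{2,3,4,7,8\}$ and $m\le n$. In these dimensions, Corollary 13 therefore gives the exact minimum width for $\tanh$ and for every non-affine monotone polynomial.

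## 6. Conclusion

We determined which activations can be replaced, at no cost in width, by the quadratic, by a monotone polynomial, and by all non-affine polynomials. In this order on activations, $\tanh$ is a weakest non-affine $C^3$ activation and $x^2$ is a weakest non-monotone one. Both are at least as expressive as ReLU.

The positive results hold at every width $w\ge c'$. The negative results are witnessed at width one, so further replacements may be possible at a fixed larger width. We also give no bound on the depth that a replacement requires.

## Appendix A. Proofs in Sections 4.2 and 4.3

### A.1 Proof of Lemma 4

(1) Let $f\prec\sigma$ on $I$ be non-constant, and let $h\prec\sigma$ on $f(I)$. After composition with affine maps tending to the identity, the approximants of $f$ take values in $f(I)$. Uniform continuity of $h$ then gives $h\circ f\prec\sigma$. The remaining assertions are immediate.

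(2) Necessity is the case of one pixel and $c=c'=w=1$. For sufficiency, write $\mathcal F_e=\overline{\Delta^\sigma_{c,e,w}}$ for $e\le w$, and let $\mathbf 1$ be the all-ones tensor.

If $F\in\mathcal F_e$, then $aF+b\mathbf 1\in\mathcal F_e$ for $a,b\in\mathbb R$. Also, $C\circ\sigma\circ F\in\mathcal F_{e'}$ for every convolutional layer $C$ with $e'\le w$ output channels. Hence $\tau\prec\sigma$ implies $\tau\circ F\in\mathcal F_e$. By induction on the number of layers, it remains to prove that $C\circ F\in\mathcal F_{e'}$.

Let $\sigma'(\alpha)\ne0$ and $\kappa=\sigma(\alpha)/\sigma'(\alpha)$. Uniformly as $h\to0$,
$$F_h:=\frac{\sigma(\alpha\mathbf 1+hF)}{h\,\sigma'(\alpha)}=F+\frac\kappa h\mathbf 1+o(1).$$
For $G\in\mathcal F_{e'}$ and a linear convolution $S$ from $e'$ channels to $e'$ channels, it follows that
$$G+\kappa S\mathbf 1=\lim_{t\to0}\Big((\mathrm{Id}+tS)G_t-\frac\kappa t\mathbf 1\Big)\in\mathcal F_{e'} .$$

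Let $T$ be the linear part of $C$. For each output channel of $T$, sum its kernels over the input channels. This gives a channelwise convolution $S_0$ with $S_0\mathbf 1=T\mathbf 1$. Taking $G=C\circ F_h$ and $S=-S_0/h$, we obtain $C\circ F_h-\frac\kappa hT\mathbf 1\in\mathcal F_{e'}$. This converges to $C\circ F$ as $h\to0$. ∎

### A.2 Proof of Lemma 6

Assume $f(\alpha)<f(\beta)$. The other case is symmetric.

(1) Given $[x_1,x_2]\subset B$, choose $u$ and $v$ with
$$f(\alpha)<u<\min_{[x_1,\beta]}f,\qquad\max_{[\alpha,x_2]}f<v<f(\beta).$$
For large $\nu$, the same inequalities hold for $f_\nu$. Let $a$ be the last point of $[\alpha,x_1]$ where $f_\nu=u$, and let $b$ be the first point of $[x_2,\beta]$ where $f_\nu=v$. Then $(a,b)$ is a passage of $f_\nu$ containing $[x_1,x_2]$, so it lies in a branch. We may therefore take $B_\nu$ to be the branch containing the midpoint of $B$.

(2) Let $\beta^*$ be a limit point of $(\beta_\nu)$. Then $\beta^*\ge\beta$, and $f$ is nondecreasing on $[\alpha,\beta^*]$. Suppose $f(\beta^*)>f(\beta)$, and let $b$ be the first point after $\alpha$ where $f=f(\beta^*)$. Then $(\alpha,b)$ is a passage strictly containing $B$. By Condition 1, this contradicts the maximality of $B$.

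Hence $f$ is constant on $[\beta,\beta^*]$, and likewise at the left end. This proves the convergence of the end values. It also shows that $B_\nu$ eventually misses the midpoint of any other given branch of $f$. ∎

## Appendix B. Proofs in Section 4.4

We use three classical results.

- **Carathéodory's kernel theorem** (Pommerenke, 1992, Section 1.4). Let simply connected domains $V_\nu\ne\mathbb C$ converge to a domain $V\ne\mathbb C$ in the kernel sense with respect to a point. Then their Riemann maps, normalized at that point, converge locally uniformly on $V$ to the Riemann map of $V$.
- **The chordal Loewner equation** (Lawler, 2005, Section 4.1). Let $\gamma$ be a simple arc that starts at $a\in\mathbb R$ and otherwise lies in $\mathbb H$. Let $\varphi_t:\mathbb H\setminus\gamma(0,t]\to\mathbb H$ be the conformal map with $\varphi_t(z)-z\to0$ at infinity. For a suitable parametrization of $\gamma$, there is a continuous real function $U$ with $\partial_t\varphi_t=2/(\varphi_t-U_t)$. After extension by reflection, the equation also holds on $(a,\infty)$, where $\varphi_t>U_t$.
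- **The Poincaré–Miranda theorem** (Kulpa, 1997). A continuous map from a box in $\mathbb R^k$ to $\mathbb R^k$ has a zero if, for each $i$, its $i$-th component is nonnegative on one face orthogonal to the $i$-th axis and nonpositive on the opposite face.

### B.1 Proof of Proposition 8

We use the convergence of Euler's method in the following form. Consider the solutions of $\dot x=v(t,x)$ on $[0,T]$ that start in a compact interval. Suppose that, near these trajectories, $v$ is continuous and Lipschitz in $x$, and there are maps $\Phi_{t,h}\prec\sigma$ with
$$\Phi_{t,h}(x)=x+h\,v(t,x)+o(h)\quad\text{uniformly as }h\downarrow0 .$$
Then the time-$T$ map is a uniform limit of compositions of the $\Phi_{t,h}$, so it is $\prec\sigma$.

**Step 1: Möbius maps.** Since $\sigma$ is not affine, there is $\beta$ with $\sigma'(\beta)\sigma''(\beta)\ne0$. For $\lambda\ne0$,
$$\frac{\sigma(\beta+\lambda hx)-\sigma(\beta)}{\lambda h\,\sigma'(\beta)}=x+h\,\frac{\lambda\sigma''(\beta)}{2\sigma'(\beta)}\,x^2+o(h).$$
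Thus the flows of $\pm x^2$ are $\prec\sigma$. These are the maps $x/(1-tx)$ on $\{tx<1\}$, for $t\in\mathbb R$. Together with affine maps, they give every real Möbius map on any interval that avoids its pole.

**Step 2: Square roots.** Let $S\sigma=\sigma'''/\sigma'-\frac32(\sigma''/\sigma')^2$ be the Schwarzian derivative. On a component of $\{\sigma'\ne0\}$, the function $u=|\sigma'|^{-1/2}$ satisfies $u''=-\frac12(S\sigma)u$.

Suppose that $S\sigma\ge0$ on this component, so that $u$ is concave. A concave function cannot tend to $+\infty$ at a finite endpoint, so the component is $\mathbb R$. A positive concave function on $\mathbb R$ is constant, so $\sigma$ is affine, a contradiction. Hence $S\sigma(\alpha)<0$ for some $\alpha$.

For a suitable real Möbius map $\mu$,
$$\mu(\sigma(\alpha+x))=x+\tfrac16S\sigma(\alpha)\,x^3+o(x^3).$$
The rescaled maps $\delta^{-1}\mu(\sigma(\alpha+\delta x))$ are Euler steps for the field $-x^3$, whose flow is $x/\sqrt{1+2tx^2}$. Conjugating by $1/x$, we find that $\sqrt{x^2+2t}\prec\sigma$ on $(0,\infty)$ for every $t\ge0$.

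**Step 3: Slit maps.** The maps $U_t+\sqrt{(x-U_t)^2+4h}$ are Euler steps for the Loewner equation in the region $x>U_t$. Hence $\varphi_t\prec\sigma$ on $(a,\infty)$ for every arc $\gamma$ as above.

**Step 4: General domains.** Call a symmetric simply connected domain $V\ne\mathbb C$ *good* if a real conformal bijection $V\to\mathbb C_{(0,1)}$ is $\prec\sigma$ on the interval $V\cap\mathbb R$. Two such bijections differ by a real Möbius map, so the choice does not matter. By the kernel theorem, a kernel limit $V\ne\mathbb C$ of good domains with respect to a real point is good.

Let $V$ be a symmetric Jordan domain. It is bounded by an arc $\gamma$, running through $\mathbb H$ from $a$ to $b>a$, and by the mirror image of $\gamma$. Remove from $\mathbb C_{(a,b)}$ a proper initial subarc $\gamma[0,t]$ and its mirror image, and call the result $V_t$. The map $\varphi_t$ sends $V_t$ conformally onto $\mathbb C_{J_t}$ for a bounded interval $J_t$, so $V_t$ is good by Step 3. As the subarc exhausts $\gamma$, the domains $V_t$ decrease and have kernel $V$. Hence $V$ is good.

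Every symmetric simply connected $V\ne\mathbb C$ is an increasing union of symmetric Jordan domains, namely the images of concentric discs under a real Riemann map. It is therefore good. In the proposition, we may shrink $J$ to a bounded subinterval and take $V=g(\mathbb C_J)$. ∎

### B.2 Proof of Lemma 10

Put $z=e^s$, $r_i=e^{L_i}$ and $q(z)=z/(1+z)$. The function to be approximated on $(0,\infty)$ is
$$R_{v,r}(z)=v_0+\sum_{i=1}^n(v_i-v_{i-1})\,q(z/r_i).$$
Call $v$ *realizable* if the conclusion of the lemma holds for all $\epsilon$ and $\Lambda$. A single step is realizable because $q$ is a Möbius map.

Precomposition with a self-map of $(0,\infty)$ does not increase the uniform error. Using this, we show that three operations preserve realizability.

**Reversal.** Since $q(1/z)=1-q(z)$, the function $R_{v,r}(1/z)$ corresponds to the reversed word, with scales $1/r_n<\dots<1/r_1$.

**Truncation.** Consider $(y,v_j,\dots,v_n)$, where $y=v_{j-1}+q(\lambda)(v_j-v_{j-1})$ and $\lambda\ge0$. For $\lambda>0$, substitute $z+\lambda r_j$ for $z$. As $\Lambda\to\infty$, the factors $q$ with index $i<j$ tend uniformly to $1$. Those with $i>j$ change by at most $\lambda r_j/r_i\to0$. For $i=j$, we use the identity
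$$q(\lambda+z)=q(\lambda)+(1-q(\lambda))\,q\Big(\frac z{1+\lambda}\Big).$$
This realizes the truncated word, with scales $(1+\lambda)r_j,r_{j+1},\dots,r_n$. The case $\lambda=0$ follows by taking $\lambda$ small, since $R_{v,r}$ depends continuously on $v$, uniformly in $r$ and $z$.

**Doubling.** Since $\sigma$ is not monotone, after a change of sign there are $x_1<x_2<x_3$ with $\sigma(x_2)<\min(\sigma(x_1),\sigma(x_3))$. By Sard's theorem, some regular value lies strictly between these two numbers. Subtract it from $\sigma$. The component $(\alpha,\beta)$ of $\{\sigma<0\}$ containing $x_2$ then satisfies $\sigma(\alpha)=\sigma(\beta)=0$ and $\sigma'(\alpha)<0<\sigma'(\beta)$. Define
$$H(z)=-1\Big/\sigma\Big(\frac{\alpha+\beta z}{1+z}\Big).$$
Then $H>0$ and $H\prec\sigma$ on $(0,\infty)$. Taylor expansion at $\alpha$ and $\beta$ gives $H(z)=a/z+bz+O(1)$ on $(0,\infty)$, for some $a,b>0$.

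On $[0,\infty)$, the function $q$ is $1$-Lipschitz and satisfies $|q(x+y)-q(x)-q(y)|\le\min(x,y)$. Also, $\min(a/z,bz)\le\sqrt{ab}$. Hence, for fixed $r$ and uniformly in $z$,
$$R_{v,r}(\delta H(z))=v_0+\sum_i(v_i-v_{i-1})\Big[q\Big(\frac{\delta a}{r_iz}\Big)+q\Big(\frac{\delta bz}{r_i}\Big)\Big]+O(\delta).$$
The main term corresponds to the word $(v_n,\dots,v_1,v_0,v_1,\dots,v_n)$, with scales
$$\frac{\delta a}{r_n}<\dots<\frac{\delta a}{r_1}<\frac{r_1}{\delta b}<\dots<\frac{r_n}{\delta b}.$$
Taking $\delta$ small shows that this word is realizable.

An unfolding $\overline{\omega'}\,\omega$ is a truncation of the doubled word $\overline\omega\,\omega$. Hence every nonempty foldable word is realizable. ∎

### B.3 Proof of Lemma 11

Put $x_i=G_i(0)$. Let $D$ be a hyperbolic disc in $\mathbb S$ centered at $0$, and let $\chi:D\to\mathbb S$ be the conformal bijection with $\chi(0)=0$ and $\chi'(0)>0$. Take $D$ so large that it contains $[-M,M]$ and $|\chi(s)-s|<\epsilon/2$ there.

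The sets $D_i=G_i(D)$ are symmetric Jordan domains with analytic boundaries and disjoint closures. Each boundary meets $\mathbb R$ in exactly two points, and does so orthogonally. For $\eta\in(0,\eta_0]^{n-1}$, define
$$W_\eta=\bigcup_{i=1}^nD_i\;\cup\;\bigcup_{i=1}^{n-1}\{z:x_i<\operatorname{Re}z<x_{i+1},\ |\operatorname{Im}z|<\eta_i\}.$$
For small $\eta_0$, the part of $\partial D_i$ in $\{|\operatorname{Im}z|\le\eta_0\}$ consists of two short arcs transverse to the horizontal direction. Hence $W_\eta$ is a symmetric Jordan domain containing $[G_1(-M),G_n(M)]$. Let $\psi_\eta:W_\eta\to\mathbb S$ be the conformal bijection with $\psi_\eta(x_1)=0$ and $\psi_\eta'(x_1)>0$. It is real, and it increases on $W_\eta\cap\mathbb R$.

The domain $W_\eta$ depends continuously on $\eta$ in the kernel sense. As $\eta\to0$, it converges to $D_i$ with respect to the point $x_i$. Thus $\psi_\eta-\psi_\eta(x_i)\to\chi\circ G_i^{-1}$ locally uniformly on $D_i$. Decrease $\eta_0$ so that
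$$|\psi_\eta(G_i(s))-\psi_\eta(x_i)-s|<\epsilon$$
for all $i$, all $s\in[-M,M]$, and all $\eta\in(0,\eta_0]^{n-1}$.

It remains to prescribe the continuous functions $\lambda_i(\eta)=\psi_\eta(x_{i+1})-\psi_\eta(x_i)$. For real $x\in W_\eta$, the map $\tanh\big((\psi_\eta-\psi_\eta(x))/4\big)$ sends $W_\eta$ conformally onto the unit disc. The Schwarz lemma and Koebe's one-quarter theorem give
$$\frac1{\operatorname{dist}(x,\partial W_\eta)}\le\psi_\eta'(x)\le\frac4{\operatorname{dist}(x,\partial W_\eta)} .$$

If $\eta_i=\eta_0$, then $W_\eta$ contains a fixed neighborhood of $[x_i,x_{i+1}]$. Hence $\lambda_i(\eta)\le\Lambda$ for a constant $\Lambda$ that does not depend on $i$ or on the other coordinates of $\eta$. On the other hand, $\operatorname{dist}(x,\partial W_\eta)\le\eta_i$ on a fixed segment between $D_i$ and $D_{i+1}$. Hence $\lambda_i(\eta)\ge c/\eta_i$ for a constant $c>0$.

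Now let $L_{i+1}-L_i\ge\Lambda$ for all $i$. Choose $0<\eta_*<\eta_0$ with $c/\eta_*\ge\max_i(L_{i+1}-L_i)$. The Poincaré–Miranda theorem on $[\eta_*,\eta_0]^{n-1}$ gives $\eta$ with $\lambda_i(\eta)=L_{i+1}-L_i$ for all $i$. For $n=1$, there is nothing to tune. The domain $W=W_\eta$ and the map $\psi=\psi_\eta+L_1$ have the required properties. ∎
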